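# Recurrent Spiking Networks: The Limit of Resummation at Weak Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop expansion predicts the spike probability of a neuron by a series in the synaptic strength at fixed background input. We determine how accurate such a prediction can be when every nonlinear and fluctuation term is kept and the first $K$ orders are resummed by an arbitrary rule. The error is the worst case over finite, discrete-time networks of logistic spike-response neurons with loop gain at most $g$, where the gain is the maximal slope of the spike probability times the total absolute input weight. For $1/2\le g<1$, put $K_*=\exp[3\pi/(2\sqrt{1-g})]$. For $K\ge K_*$ the optimal error is $\sqrt{1-g}\,e^{-K/K_*}$, up to constant factors in the prefactor and in the exponent. At $g=1$ it is of order $(\log K)^{-2/3}$. The lower bounds come from networks in which a neuron looks exactly isolated through order $K$. The obstruction is specific to expansion at fixed background: if the spikes are centered first, polynomially many orders in $1/(1-g)$ suffice.

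## I. INTRODUCTION

The activity of a neuron returns to it through its neighbors, and this feedback is usually calculated as a sum over synaptic paths. Roberts [1] developed such a loop expansion for noisy spike-response neurons by linearizing the spike probability function. For a pair of neurons the result is a geometric series in the loop gain $g$, so each further digit of its sum costs about $1/(1-g)$ orders. His simulations departed from the series well before $|g|=1$, and he attributed the difference to the terms lost in the linearization.

Path expansions have since been extended to general connectivity [2,3], and diagrammatic rules are now available for the nonlinear and fluctuation terms of related point-process models [4,5]. One may therefore restore the missing terms and, if the completed series diverges, resum it by Padé approximants or conformal mapping. This article determines the limit of that program.

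We find that the completed series can be resummed for all $0\le g\le1$, uniformly in the network. However, the cost of each digit in the worst case is $\exp[3\pi/(2\sqrt{1-g})]$ orders, up to a constant factor, and no rule does better.

The closest earlier results concern analytic continuation. Costin and Dunne [6] proved that conformal mapping is optimal in the class of *all* bounded analytic functions on a given domain. Trefethen [7] quantified the exponential loss of accuracy along a narrow channel, and noted that functions from applications often behave much better. Neither result gives a lower bound for a physical model, whose observables need not include the extremal functions. Our main task is to show that spiking networks do force the extremal rate. For equilibrium Ising models with total coupling $1-\delta$ per spin, Barvinok and Barvinok [8] found a zero-free neighborhood of width of order $\delta^2$, which yields upper bounds on the number of orders. Our matching upper bound requires the exact width $\frac23\delta^{3/2}$, for dynamics without detailed balance.

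The next two subsections define the model and state the result. Section II continues the network to complex coupling and proves the upper bounds. Section III proves the lower bounds, using one estimate established in the Appendix. The last section discusses which methods escape them.

### A. Model network

We use the model of Ref. [1] with a synaptic delay of at least one time step. Each of finitely many neurons has a spike train $S_i(n)\in\{0,1\}$. The postsynaptic-potential kernel is any fixed sequence $\epsilon(m)\ge0$ with $\sum_{m\ge1}\epsilon(m)=1$. The weights are $w_{ij}=wJ_{ij}$, where $J$ is real and
$$\sum_j|J_{ij}|\le1\quad\text{for every }i.$$
Let $\mu$ be the inverse noise, $\theta_i$ the threshold and $U_i$ the constant background input. Put $g=\mu w/4$ and $h_i=\mu(U_i-\theta_i)/2$. Given the past, the neurons spike independently with the logistic probabilities $\frac12[1+\tanh H_i(n)]$, where
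$$H_i(n)=h_i+2g\sum_{j,m}J_{ij}\,\epsilon(m)\,S_j(n-m).\tag{1}$$
Thus $g$ is the expansion parameter $w\mu\hat p(1-\hat p)$ of Ref. [1] at $\hat p=1/2$. A *network* is a choice of $J$, of real numbers $h_i$, and of one recorded neuron.

The following is a version of the usual contraction argument [9].

**Lemma 1.** *For $|g|\le1$, the spike probability of the recorded neuron has a long-time limit $P(g)$ that does not depend on the initial history. Moreover, $|P(g)-P(g')|\le(3|g-g'|)^{1/3}$.*

*Proof.* Run two copies, with gains $g$ and $g'$, using the same uniform random numbers. Let $\delta_n$ be the supremum, over neurons and over pairs of initial histories with values in $[0,1]$, of the probability of disagreement at time $n$. Set $\delta_n=1$ for $n\le0$. Since $|\tanh H-\tanh H'|\le2\tanh(|H-H'|/2)$, Jensen's inequality gives
$$\delta_n\le\tanh\Big(\sum_m\epsilon(m)\delta_{n-m}+|g-g'|\Big).$$
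Hence $\delta=\limsup\delta_n$ satisfies $\delta^3/3\le\operatorname{artanh}\delta-\delta\le|g-g'|$. The case $g=g'$ gives the existence of the limit. ∎

For $|g|<1$ the same coupling contracts disagreements by a factor $|g|$ at each link. Consequently $P$ is continuous in $J$, and changing neurons that are at least $k$ links upstream of the recorded one changes $P$ by at most $|g|^k$.

### B. The complete expansion and its optimal error

We write $z$ for the gain when it is a complex variable. Section II shows that $P$ is analytic at zero,
$$P(z)=\sum_{k\ge0}P_kz^k.$$
The coefficient $P_k$ is the exact contribution of order $k$ in the synaptic weights. A resummation rule is any function $\Phi$ of $P_0,\dots,P_K$. It may be nonlinear, and may depend on $K$, $g$ and the kernel. The best possible error is
$$E_K(g)=\inf_\Phi\ \sup_{\text{networks}}\big|P(g)-\Phi(P_0,\dots,P_K)\big|.$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Put
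$$\lambda=\frac{3\pi}2,\qquad K_*(g)=\exp\frac{\lambda}{\sqrt{1-g}}.$$

**Theorem 1.** *The following hold for every kernel $\epsilon$ as above.*

*(a) For $1/2\le g<1$ and every $K\ge0$,*
$$E_K(g)\ge c\sqrt{1-g}\;e^{-CK/K_*(g)}.$$
*There is a finite network with $P(z)=\frac12+O(z^{K+1})$ for which $P(g)-\frac12$ is at least this large.*

*(b) For $1/2\le g<1$ and $K\ge K_*(g)$, a linear rule gives*
$$E_K(g)\le C\sqrt{1-g}\;e^{-cK/K_*(g)}.$$

*(c) For $K\ge2$, $E_K(1)\asymp(\log K)^{-2/3}$.*

## II. NETWORKS WITH COMPLEX COUPLING

A pair of neurons already shows why resummation is needed. Take $J_{12}=J_{21}=1$, $h_i=0$ and $\epsilon(1)=1$. Stationarity gives $P(g)=1/(2-\tanh2g)$. Replacing $\tanh2g$ by $2g$ recovers the geometric series of Ref. [1]. The exact function has poles at $(\log3\pm i\pi)/4$, so its series diverges beyond $|g|\approx0.83$. We need a region around $[0,1)$ that is free of singularities for every network.

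### A. Matrix representation of spikes

For complex $z$ the spike probabilities are complex, and the coupling argument is unavailable. (Complex Markov chains are treated by a different method in Ref. [10].) We represent each spike by a matrix, using one two-dimensional factor per spike as in quantum encodings of Bayesian networks [11]. Write $\operatorname{Im}H=(H-H^*)/2i$, let $\|\cdot\|$ be the operator norm, and put
$$\Lambda(h)=\operatorname{sech}h+i\tanh h.$$

**Lemma 2.** *If a matrix $H$ satisfies $\|\operatorname{Im}H\|\le y<\pi/2$, then*
$$Q=\begin{pmatrix}0&\Lambda(H)\\ \Lambda(-H)&0\end{pmatrix}$$
*satisfies $Q^2=1$ and $\|\operatorname{Im}Q\|\le\tan y$.*

*Proof.* The spectrum of $H$ lies in the strip $|\operatorname{Im}h|<\pi/2$. There $\Lambda$ is analytic and $\Lambda(h)\Lambda(-h)=1$, so $Q^2=1$. Since $\Lambda(-H)^*=\Lambda(H^*)$, we have $2\|\operatorname{Im}Q\|=\|\Lambda(H)-\Lambda(H^*)\|$.

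We estimate this difference by the Fourier method for operator Lipschitz functions [12]. In the strip,
$$\Lambda(h)-1=\int_{-\infty}^{\infty}(e^{ikh}-1)\frac{e^{\pi k/2}}{\sinh\pi k}\,dk.$$
Indeed, both sides vanish at zero and have derivative $i/(1-i\sinh h)$, because $\int ke^{ak}\,dk/\sinh\pi k=1/(1+\cos a)$ for $|\operatorname{Re}a|<\pi$.

Expand $e^{ikH}$ and $e^{ikH^*}$ in Dyson series in $\operatorname{Im}H$. The terms of order $j$ have norm at most $(|k|y)^j/j!$, and those of even order agree. Thus $\|e^{ikH}-e^{ikH^*}\|\le2\sinh|k|y$, and
$$\|\operatorname{Im}Q\|\le\int_0^\infty\frac{\sinh ky}{\sinh(\pi k/2)}\,dk=\tan y.\qquad∎$$

For $0<y<\pi/2$ define the convex set
$$D_y=\{z:\ |z|^2\tan^2y+2y|\operatorname{Im}z|<y^2\}.$$
The union $D$ of these sets is connected and contains $(-1,1)$.

**Lemma 3.** *For every network, $P$ extends analytically to $D$, and $|\operatorname{Im}P|\le\frac12\tan y$ on $D_y$. These functions form a normal family.*

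*Proof.* Start from a silent history. List the pairs (neuron, time) up to a fixed time chronologically as $a=1,\dots,n$, and put $x_a=2S_a-1$. Equation (1) becomes
$$H_a=h_a+z\sum_{a'<a}\tilde J_{aa'}(1+x_{a'}),\qquad\sum_{a'}|\tilde J_{aa'}|\le1.$$
The expectation $\langle x_a\rangle$ is a polynomial in finitely many numbers $\tanh H_{a'}$. It is analytic in $D_y$, because $|\operatorname{Im}H_{a'}|\le2|\operatorname{Im}z|<y$ there.

Fix $z\in D_y$. We construct commuting matrices $Q_a$ on $(\mathbb C^2)^{\otimes n}$, acting on the first $a$ factors, with $Q_a^2=1$ and $\|\operatorname{Im}Q_a\|\le\tan y$. Suppose this is done before step $a$. Write an earlier matrix as $Q=Q'+iQ''$ with $Q',Q''$ Hermitian. The identity $Q^2=1$ gives $Q'^2=1+Q''^2$ and $Q'Q''+Q''Q'=0$. Hence $(\operatorname{Im}zQ)^2=(\operatorname{Im}z)^2+|z|^2Q''^2$, and
$$\|\operatorname{Im}[z(1+Q)]\|\le|\operatorname{Im}z|+\sqrt{(\operatorname{Im}z)^2+|z|^2\tan^2y}<y.\tag{2}$$
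Substituting $Q_{a'}$ for $x_{a'}$ therefore turns $H_a$ into a matrix with $\|\operatorname{Im}H_a\|\le y$. Define $Q_a$ by Lemma 2, with the blocks indexed by factor $a$. Its blocks are functions of $H_a$, so it commutes with the earlier matrices.

Let $e=(1,-i)/\sqrt2$, and let $A_0,A_1$ be polynomials in the earlier matrices. Taking the expectation of factor $a$ in the vector $e$ sends $A_0+A_1Q_a$ to $A_0+A_1\tanh H_a$. This is also the rule for averaging over $x_a$ given the past. It follows that
$$\langle x_a\rangle=\langle e^{\otimes n},Q_ae^{\otimes n}\rangle,\qquad|\operatorname{Im}\langle x_a\rangle|\le\tan y.$$
The finite-time probabilities are thus bounded at $z=0$ and have locally uniformly bounded imaginary parts in $D$. By the Borel–Carathéodory inequality they are locally uniformly bounded. Lemma 1 and Vitali's theorem complete the proof. ∎

Put $s=1-\operatorname{Re}z$ and choose $y=\sqrt s$. Since $\tan^2y=y^2+\frac23y^4+O(y^6)$, for small $s>0$ we find
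$$|\operatorname{Im}z|\le\tfrac23s^{3/2}(1-Cs)\quad\Longrightarrow\quad z\in D_{\sqrt s}.\tag{3}$$
The region $D$ therefore reaches $z=1$ through a cusp.

### B. Resummation by conformal mapping

We now prove the upper bounds by re-expanding in a new variable [6]. For $|u|<1$ define
$$Z=\log\frac{1+u}{1-u},\qquad\psi=\lambda+\sqrt{Z^2+B^2}-B,\qquad\Theta(u)=1-\frac{\lambda^2}{\psi^2},$$
where $B\ge3$ will be a large constant. Then $|\operatorname{Im}Z|<\pi/2$ and $\Theta(0)=0$. We first show that $\Theta$ takes values in $D$.

Write $\psi=\psi_1+i\psi_2$ and $Z=B\sinh(\alpha+i\vartheta)$ with $|\vartheta|<\pi/2$. The square root equals $B\cosh(\alpha+i\vartheta)$, and $|\sin\vartheta|\le\pi/(2B\cosh\alpha)$. Therefore
$$\psi_1\ge\lambda-\frac{\pi^2}{4B}+B(\cosh\alpha-1),\qquad\psi_1\ge|\operatorname{Re}Z|-B,$$
$$|\psi_2|\le\frac\pi2|\tanh\alpha|\le\frac\pi2\sqrt{1-(1+\psi_1/B)^{-2}}.\tag{4}$$

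For large $\psi_1$, the point $z=\Theta(u)$ has $s=\lambda^2\psi_1^{-2}$ and $|\operatorname{Im}z|=2\lambda^2|\psi_2|\psi_1^{-3}$, with relative errors $O(\psi_1^{-2})$. By Eq. (3) there are constants $A$ and $\psi_*$, independent of $B$, such that $z\in D_{\sqrt s}$ whenever $\psi_1\ge\psi_*$ and $|\psi_2|\le\frac\pi2(1-A\psi_1^{-2})$. Equation (4) implies the latter condition once $1/\psi_*+1/B\le(2A)^{-1/2}$, which we arrange by increasing $\psi_*$ and $B$.

As $B\to\infty$, the values with $\psi_1\le\psi_*$ approach the real interval $[\lambda,\psi_*]$ uniformly. For large $B$ their images therefore lie in a single $D_y$. Fix such a $B$. By Lemma 3, $F=P\circ\Theta$ is analytic in the unit disk, and
$$|\operatorname{Im}F(u)|\le\frac C{\psi_1}\le\frac{C}{\log(3/|1-u|)}.\tag{5}$$

The Taylor coefficients $F_0,\dots,F_K$ are real linear combinations of $P_0,\dots,P_K$. The point $r\in(0,1)$ with $\Theta(r)=g$ has $Z=\lambda/\sqrt{1-g}+O(1)$, so $1-r\asymp1/K_*$. Let $n=\lfloor K/2\rfloor$. Our rule $\Phi$ is the average of the partial sums of $\sum F_kr^k$ of degrees $n,\dots,2n-1$.

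For $k\ge1$ we have $F_k=(i/\pi)\int\operatorname{Im}F(e^{i\phi})e^{-ik\phi}d\phi$. Thus, with $\zeta=re^{-i\phi}$,
$$P(g)-\Phi=\frac i\pi\int_{-\pi}^{\pi}\operatorname{Im}F(e^{i\phi})\,\frac{\zeta^{n+1}(1-\zeta^n)}{n(1-\zeta)^2}\,d\phi.\tag{6}$$
Splitting the integral at $|\phi|=\sqrt{1-r}$ and using Eq. (5) gives
$$|P(g)-\Phi|\le\frac{Cr^n}{n(1-r)\log[3/(1-r)]}.$$
For $K\ge K_*$ this proves Theorem 1(b).

For $g=1$ and large $K$, use the same prediction at the gain $g_K=1-\lambda^2/\log^2K$, for which $K_*=K$. By Lemma 1 the total error is at most $C/\log K+C(\log K)^{-2/3}$. For bounded $K$ use $E_K\le1/2$. This proves the upper bound in Theorem 1(c).

## III. NETWORKS THAT HIDE FROM THE EXPANSION

Singularities near the real axis do not by themselves limit a resummation rule, since the rule may exploit their form. We must show that networks supply enough different functions to defeat every rule. In this section $1/2\le g<1$.

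### A. Populations and rate equations

For real $|z|<1$, the rate equations
$$m_i=\tanh\Big(h_i+z\sum_jJ_{ij}(1+m_j)\Big)\tag{7}$$
have a unique real solution, by contraction. Let $\mathcal F$ be the set of all functions $m_i(z)$ obtained from finite systems with $\sum_j|J_{ij}|\le1$.

Replace each unit by $N$ spiking neurons, with weights $J_{ij}/N$. The population average of $2S-1$ differs from its conditional mean by at most $N^{-1/2}$ in expectation. Hence $\delta=\limsup_n\max_i\langle|\tanh H_i(n)-m_i|\rangle$ obeys $\delta\le|z|(\delta+N^{-1/2})$. Thus $2P-1\to m_i$ as $N\to\infty$, uniformly in $J$ and $h$. By Lemma 3, $m_i$ is analytic in $D$ and each Taylor coefficient also converges uniformly.

Consider finite combinations $F=\sum\nu_if^{(i)}$ with $f^{(i)}\in\mathcal F$. Define the largest signal that is invisible through order $K$:
$$\sigma=\sup\Big\{F(g):\ \sum|\nu_i|\le1,\ F(z)=O(z^{K+1})\Big\}\le1.$$

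We will use the feedforward chains
$$T_0=\eta,\qquad T_{k+1}=\tanh(zT_k),\qquad|\eta|<1.\tag{8}$$
These belong to $\mathcal F$. To realize them, give layer $k$ two units with rates $\pm T_k$, and connect them to the two units of the next layer with weights $\pm(\frac12,-\frac12)$ and $h=0$. Note that $T_k=\eta z^k+O(z^{k+1})$.

**Lemma 4.** *Some finite network has $P(z)=\frac12+O(z^{K+1})$ and $P(g)\ge\frac12+\sigma/40$. Consequently $E_K(g)\ge\sigma/40$ and $E_K(1)\ge\sigma/40$.*

*Proof.* We may assume $\sigma>0$. Choose an admissible $F$ with $F(g)\ge\sigma/2$. For small $\gamma\in\mathbb R^{K+1}$ put $F_\gamma=F+\sum_{k=0}^K\gamma_kT_k$, with $\eta=1/2$.

Add a readout unit with $h=0$. It receives each term of $F_\gamma$ with one quarter of that term's coefficient as its weight. It also receives an isolated unit with $m=0$, weighted so that all its weights sum to zero. Its rate is then $\tanh(zF_\gamma/4)$.

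The map from $\gamma$ to the coefficients of orders $1,\dots,K+1$ of this rate vanishes at $\gamma=0$. Its derivative there is triangular and invertible. The corresponding maps for population size $N$ are continuous and converge uniformly. By Brouwer degree they have zeros $\gamma_N\to0$. For large $N$, a neuron in the readout population therefore has the required expansion, and $P(g)-\frac12\to\frac12\tanh(gF(g)/4)>\sigma/40$.

Reversing the signs of the readout weights replaces $P$ by $1-P$. No rule can distinguish these two networks, which bounds $E_K(g)$. Replacing $J$ by $gJ$ gives the same bound at gain one. ∎

To bound $\sigma$ from below we use the duality of optimal recovery [13]. Give the span of $\mathcal F$ the seminorm $\inf\sum|\nu_i|$. On the subspace of functions that vanish through order $K$, evaluation at $g$ has norm at most $\sigma$. Extend it by the Hahn–Banach theorem. The extension differs from evaluation at $g$ by a linear function of the Taylor coefficients $f_0,\dots,f_K$. Thus there are real numbers $c_k$ such that
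$$Lf=f(g)-\sum_{k=0}^Kc_kf_k\quad\text{satisfies}\quad|Lf|\le\sigma\ \text{ for all }f\in\mathcal F.\tag{9}$$
This formula defines $L$ for every function analytic near $[0,g]$. In the variable $t=\log z$, its Cauchy kernel is
$$R(t)=\frac{e^t}{e^t-g}-\sum_{k=0}^Kc_ke^{-kt}.$$
The kernel has a pole of residue one at $t_0=\log g$. We will show that Eq. (9) makes $R$ small around this pole, which is impossible if $\sigma$ is too small.

### B. Feedforward chains

**Lemma 5.** *For every $\kappa>1$ there is a constant $C_\kappa$ such that $|Lz^k|\le C_\kappa\sigma\kappa^k$ for all $k$.*

*Proof.* The number $M=\sup_k\kappa^{-k}|Lz^k|$ is finite, since $Lz^k=g^k$ for $k>K$. The norm $\|f\|_\kappa=\sum|f_k|\kappa^k$ is submultiplicative, and $|Lf|\le M\|f\|_\kappa$. Comparison with the tangent series gives $\|\tanh f-f\|_\kappa\le\|f\|_\kappa^3$ when $\|f\|_\kappa\le1$.

Take $\eta=\gamma\kappa^{-k}$ in Eq. (8), with $\gamma>0$ small in terms of $\kappa$. Induction on $j\le k$ gives
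$$\|T_j-\eta z^j\|_\kappa\le\sum_{i=1}^j\kappa^{j-i}(2\eta\kappa^i)^3\le C'_\kappa(\eta\kappa^j)^3\le\eta\kappa^j.$$
Applying Eq. (9) to $T_k$ and taking the supremum over $k$ yields $\gamma M\le\sigma+C'_\kappa\gamma^3M$. For small $\gamma$ this implies $M\le2\sigma/\gamma$. ∎

For $\operatorname{Re}t>0$ we have $R(t)=\sum_k(Lz^k)e^{-kt}$. Also $Lz^{K+1}=g^{K+1}$. Hence
$$|R(t)|\le C_\delta\,\sigma\quad(\operatorname{Re}t\ge\delta>0),\qquad\sigma\ge c\,4^{-K}.\tag{10}$$

### C. Nearly critical populations

To control $R$ closer to its pole, we use one self-excited population with weight $0<\alpha\le1$ and background $h=-1+s$, where $s>0$ is small. Its rate is $f=\tanh x$, where
$$x=-1+s+\alpha z(1+\tanh x).\tag{11}$$
Equivalently, $\log(\alpha z)=\log[(1+x-s)/(1+\tanh x)]$. At $s=0$ the right side is $x^3/3+O(x^4)$, and its $s$-derivative is $-1+x+O(x^2)$.

The normal form of Chester, Friedman and Ursell [14] applies to a real-analytic function with these properties. It gives a real-analytic change of variable $v=v(x,s)$, with $v(x,0)=x+O(x^2)$, under which the function becomes exactly $v^3/3+b(s)v-a(s)$. Here $a$ and $b$ are real-analytic and vanish at zero. Differentiation in $s$ shows that $a=s+O(s^2)$ and $b=s+O(s^2)$. Near $t=0$ we therefore have
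$$f=\varphi(v,b),\qquad t-\tau=bv+v^3/3,\qquad\tau=-a-\log\alpha,\tag{12}$$
with $\varphi$ analytic and $\partial_v\varphi(0,0)=1$.

The branch points are $t_\pm=\tau\pm i\ell$, where $\ell=\frac23b^{3/2}$. Write $\ell=W(a)$. For small $a$ the function $W$ is increasing, has bounded slope, and satisfies
$$W(a)=\tfrac23a^{3/2}[1+O(a)].$$
Since $\tau$ can take any value at least $-a$, every small nonreal point outside the cusp
$$\mathcal K=\{t:\ \operatorname{Re}t\le0,\ |\operatorname{Im}t|\le W(-\operatorname{Re}t)\}$$
is a branch point of some population. To leading order this is the cusp of Eq. (3).

For a small constant $r_0$, let
$$\mathcal E=\{t:\ |\operatorname{Im}t|<\operatorname{Re}t+r_0\}\setminus\mathcal K.$$
Let $d(t)$ be the distance from $t$ to the complement of $\mathcal E$, and put
$$\omega(t)=d(t)^{-3/2}\big(d(t)+|\operatorname{Im}t|\big)^{1/6}.$$

**Lemma 6.** *For a suitable absolute constant $r_0>0$, we have $|R(t)|\le C\sigma\,\omega(t)$ for all $t\in\mathcal E$ with $\operatorname{Re}t\le r_0$.*

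The proof is in the Appendix. The essential point is that $C$ depends on neither $K$ nor $g$.

### D. The number of orders

We carry this bound into the cusp with the maximum principle. Use the coordinate
$$t(Z)=-\frac{\lambda^2}{Z^2-B_1},\qquad Z=X+iY,\quad|Y|\le2.$$
Expansion for large $X$ gives
$$\frac{|\operatorname{Im}t|}{W(-\operatorname{Re}t)}=\frac{2|Y|}\pi\Big[1+\frac{B_1/2+O(1)}{X^2}+O_{B_1}(X^{-4})\Big].$$
Fix $B_1$, and then $X_0$, so large that the bracket is at least $1+X^{-2}$ and $|t|\le r_0/10$ for $X\ge X_0$. We have $W(-\operatorname{Re}t)\asymp X^{-3}$ and $|\operatorname{Im}t|\le CX^{-3}$. Put $\chi=(2|Y|/\pi)(1+X^{-2})-1$. When $\chi>0$, it follows that $d(t)\ge c\chi X^{-3}$, and Lemma 6 gives
$$|R(t)|\le C\sigma X^4\chi^{-3/2}.\tag{13}$$

Let $X_1>X_0$ and $t_1=t(X_1)$. On the region
$$X\ge X_0,\qquad|Y|\le\frac\pi2+\frac1{4(1+Ke^{-X})},$$
consider
$$G(Z)=(t-t_0)R(t)\exp\big[-A_1Ke^{-Z}-(Z-X_1)^2\big].$$
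This function is analytic and tends to zero as $X\to\infty$. Throughout the region, $|\exp(-A_1Ke^{-Z})|\le e^{A_1/4}$.

*Left edge.* Fix $\delta>0$ so small that $\chi\ge X_0^{-2}/2$ when $X=X_0$ and $|Y|\ge\pi/2-\delta$. Equation (13) controls that part of the edge. For the rest, note that $z^K(z-g)R$ is a polynomial in $z$. By Eq. (10) it is at most $C\sigma2^K$ on $|z|=2$, and hence inside that circle. Thus $|(t-t_0)R|\le C\sigma4^K$ on the edge. Choose the constant $A_1$ so that $A_1e^{-X_0}\sin\delta\ge\log4$. Then $|G|\le C\sigma$ on the whole left edge.

*Upper and lower edges.* Here Eq. (13) gives $|R|\le C\sigma X^4(1+Ke^{-X})^{3/2}$. Also $|t-t_1|\le CX_1^{-3}(1+|X-X_1|)^4$. The Gaussian factor absorbs powers and exponentials of $|X-X_1|$, so
$$|G|\le C\sigma\big(|t_1-t_0|+X_1^{-3}\big)X_1^4\,(1+Ke^{-X_1})^{3/2}.$$

This last bound also covers the left edge, and therefore holds throughout the region. On the cross-section $X=X_1$ it yields
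$$|(t-t_0)R(t)|\le C\sigma\big(|t_1-t_0|+X_1^{-3}\big)X_1^4\exp(CKe^{-X_1}).\tag{14}$$

*Proof of Theorem 1(a).* For $g$ near one, choose $X_1$ so that $t_1=t_0$. Then $X_1=\lambda/\sqrt{1-g}+O(1)$. At $t=t_0$ the left side of Eq. (14) is the residue, which equals one. Hence
$$\sigma\ge c\sqrt{1-g}\;e^{-CK/K_*}.$$
For $g$ bounded away from one, the same inequality follows from Eq. (10). Now apply Lemma 4. ∎

*Proof of the lower bound in Theorem 1(c).* Since $E_K$ is nonincreasing in $K$, we may assume $K$ is large. Take $X_1=\log K$ and $r=|t_1|\asymp(\log K)^{-2}$. Choose $g<1$ with $|t_0|\le r/2$.

Form a contour around $t_0$ as follows. Begin with the image of the cross-section $X=X_1$, $|Y|\le\pi/2+1/8$. Extend its ends vertically to heights $\pm r$, continue horizontally to $\operatorname{Re}t=r$, and close it vertically.

On the cross-section, $|t-t_1|\le CX_1^{-3}$, and Eq. (14) gives $|R|\le C\sigma X_1^4$. On the rest of the contour, $d(t)\ge c|t-t_1|$ and Lemma 6 applies. Thus $|R|\le C\sigma|t-t_1|^{-4/3}$ on the whole contour, and
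$$\frac r2\le|t_0-t_1|=\Big|\frac1{2\pi i}\oint(t-t_1)R(t)\,dt\Big|\le C\sigma r^{2/3}.$$
Therefore $\sigma\ge cr^{1/3}\asymp(\log K)^{-2/3}$, and Lemma 4 finishes the proof. ∎

## IV. CONSEQUENCES FOR NETWORK MODELS

The diminishing efficacy described in Ref. [1] survives in the exact model: neurons $k$ links away change the spike probability by at most $g^k$. The difficulty measured by Theorem 1 arises when the contributions are grouped by their order in the synaptic strength.

The range $g\le1$ cannot be enlarged. For $g>1$, let $m_*>0$ solve $m_*=\tanh(gm_*)$. Build the chains of Eq. (8) with $K+1$ links and $\eta=\pm m_*$ from large populations. These feedforward networks differ only in their first layer. Their spike probabilities differ by at most $|z|^{K+1}$ for real $|z|<1$, so their coefficients agree through order $K$. At gain $g$ the difference tends to $m_*$ by the law of large numbers. Every rule therefore has worst-case error at least $m_*/2$, whatever $K$ is.

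The proof also suggests a remedy. Increasing $w$ at fixed background changes the mean input as well as the feedback, and this shift produces the term $|\operatorname{Im}z|$ in front of the root in Eq. (2). Suppose instead that $U_i+\frac12\sum_jw_{ij}$ is held fixed, so that $2S_j$ in Eq. (1) is replaced by $2S_j-1$. This describes the same networks at the target gain but gives a different series.

**Corollary.** *For this centered expansion, with $1/2\le g<1$ and $K\ge(1-g)^{-2}$, a linear rule has error at most $Ce^{-cK(1-g)^2}$ on every network.*

*Proof.* Start from the history $S=1/2$. Lemmas 1 and 3 then hold with $D_y$ replaced by $\{(\operatorname{Im}z)^2+|z|^2\tan^2y<y^2\}$. For small $s=1-\operatorname{Re}z>0$, the choice $y^2=3s/2$ admits $(\operatorname{Im}z)^2<\frac32s^2+O(s^3)$. Hence, for a small constant $\delta$, $P$ is analytic with uniformly bounded imaginary part on the polygon
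$$\operatorname{Re}z>-\delta,\qquad|\operatorname{Im}z|<\min(\delta,1-\operatorname{Re}z).$$
Let $\Theta$ be its Riemann map, with $\Theta(0)=0$ and $\Theta'(0)>0$. The polygon has a right angle at $z=1$, so $1-\Theta^{-1}(g)\asymp(1-g)^2$. Now apply Eq. (6). ∎

Theorem 1 is a worst-case statement, and its constants have not been evaluated. The hard networks are finely tuned, and the proof gives no bound on their size. The theorem applies to rules that see the total contribution at each order. It does not restrict methods that use individual diagrams, or that first solve the mean-field equations and then expand in the fluctuations [4].

In summary, the completed loop expansion determines the spike probability uniformly over networks up to gain one, and no further. Near that gain, its best resummation requires exponentially many orders in $(1-g)^{-1/2}$, with coefficient $3\pi/2$ in the exponent. Moving half of each synaptic weight into the background before expanding reduces the requirement to a polynomial.

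## APPENDIX: THE KERNEL OUTSIDE THE CUSP

We prove Lemma 6 by expressing Eq. (9) as a condition on integrals of $R$ along two cuts. We then use a rescaling and compactness argument of the kind employed for Schauder estimates [15].

**Continuation of the rate.** On the circle $|x+1|=1$, write $x=-p+iq$, so that $q^2=2p-p^2$. For $p>0$,
$$|1+\tanh x|^{-2}=e^{2p}(\cosh^2p-\sin^2q)\ge e^{2p}(1-2p+2p^2)>1.$$
Thus Eq. (11), with $s=0$ and $\alpha=1$, has no root on this circle when $|z|\le1$ and $z\ne1$. By the argument principle it has exactly one root inside.

Choose $r_1$ so small that, for $|t|\le2r_1$ and $|t_\pm|\le r_1$, all roots $v$ of Eq. (12) lie where the normal form holds and $|\partial_v\varphi-1|\le1/2$. By compactness there is $0<\rho<r_1/2$ such that, for small $s$ and $1-\alpha$, the unique root inside the circle persists on
$$\{|z|\le e^{2\rho}\}\setminus\{e^t:|t|<r_1\}.$$
It is analytic there, with uniformly bounded derivative.

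Now take $r_0\ll\rho$ and consider branch points with $|t_\pm|\le3r_0$. Let $\Gamma_\pm$ be the segment from $t_\pm$ to the fixed point $\rho(1\pm i\tan\frac\pi8)$. For small $r_0$, the direction of $\Gamma_+$ stays in a closed subcone of
$$\mathcal C=\{\xi:\ \pi/16<\arg\xi<3\pi/16\},$$
and likewise for $\Gamma_-$ and the conjugate cone $\mathcal C^*$.

The region $\{|t|<2r_1,\ \operatorname{Re}t<\rho\}\setminus(\Gamma_+\cup\Gamma_-)$ is simply connected, so the real root $v(t)$ continues through it. The inner and outer solutions agree for real $t<0$, and hence on their connected overlap. Thus $f$ is analytic in $|z|<e^\rho$ apart from two cuts.

Put $\beta=i\sqrt b$. Following the vertical segment from $\tau$ shows that $v\to\pm\beta$ as $t\to t_\pm$. Also
$$t-t_\pm=\tfrac13(v\mp\beta)^2(v\pm2\beta).\tag{A1}$$

**Integrals along the cuts.** At fixed $b$ we have $\partial_\tau f=-\partial_tf=-\partial_v\varphi/(b+v^2)$, whose singularities at $t_\pm$ are integrable. Apply Cauchy's formula for $L$ on the slit disk. By Eq. (10) the outer circle contributes $O(\sigma)$, so
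$$\partial_\tau Lf=\Psi_++\Psi_-+O(\sigma),\qquad\Psi_\pm=\int_{\Gamma_\pm}\Delta_\pm(t)R(t)\,dt.\tag{A2}$$
Here $2\pi i\Delta_\pm$ is the suitably oriented jump of $\partial_v\varphi/(b+v^2)$ across $\Gamma_\pm$.

The integrals $\Psi_\pm$ also make sense for *independent* points $t_+$ and $t_-$ in the upper and lower half-planes. For these, set $\tau=(t_++t_-)/2$, $\ell=(t_+-t_-)/2i$ and $b=(3\ell/2)^{2/3}$, using the principal branch since $\operatorname{Re}\ell>0$. By continuity we still have $v\to\pm\beta$ at $t_\pm$. Parametrizing the segments linearly shows that $\Psi_\pm$ is holomorphic in $(t_+,t_-)$.

To bound the jumps, let $\delta=\min_\pm|t-t_\pm|$ and $V=|v|+|\beta|$. Suppose by symmetry that $|v-\beta|\le|v+\beta|$. Then $|v+\beta|\ge V/2$, while Eq. (A1) gives $\delta\le\frac23|v-\beta|^2V$. Since $\delta+|\ell|\le CV^3$,
$$|b+v^2|^2\ge c\,\delta V\ge c\,\delta(\delta+|\ell|)^{1/3}.$$
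At distance $u$ from $t_\pm$ along $\Gamma_\pm$ we have $\delta\ge cu$. Hence
$$|\Delta_\pm|\le Cu^{-1/2}(u+|\ell|)^{-1/6}.\tag{A3}$$

If $t\in\mathcal E$ and $\operatorname{Im}t\ge0$, then $t+\xi\in\mathcal E$ whenever $0\le\arg\xi\le\pi/4$. Since $d$ is 1-Lipschitz, it follows that
$$d(t+\xi)\asymp d(t)+|\xi|\qquad(\xi\in\mathcal C).\tag{A4}$$

Let $M$ be the supremum of $|R|/\omega$ over $\mathcal E\cap\{\operatorname{Re}t\le\rho\}$. It is finite, because $\omega$ is bounded below on this set and $t_0$ lies outside its closure. Suppose $t_\pm\in\mathcal E$. Combining Eqs. (A3) and (A4) with $|\operatorname{Im}t_\pm|\le2|\ell|$ gives
$$|\Psi_\pm|\le CM\int_0^\infty u^{-2/3}\big(d(t_\pm)+u\big)^{-4/3}du\le\frac{CM}{d(t_\pm)}.\tag{A5}$$

**Rescaling.** We claim that $M\le C\sigma$. If not, there is a sequence of choices of $g$, $K$ and $L$ with $M_n/\sigma_n\to\infty$. Divide $L_n$, $R_n$ and $\sigma_n$ by $M_n$, so that $M_n=1$ and $\sigma_n\to0$. Choose $t_n$ with $|R_n(t_n)|\ge\omega(t_n)/2$. By conjugation symmetry we may assume $y_n=\operatorname{Im}t_n\ge0$.

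By Eq. (10), $R_n\to0$ uniformly on each half-plane $\operatorname{Re}t\ge\delta>0$. Vitali's theorem then gives $R_n\to0$ locally uniformly on the connected set $\mathcal E$. Therefore $d_n=d(t_n)\to0$ and $\limsup\operatorname{Re}t_n\le0$. In particular, $|t_n|\le2r_0$ for large $n$.

The functions $\tilde R_n(\xi)=R_n(t_n+d_n\xi)/\omega(t_n)$ are uniformly bounded on $|\xi|<1/2$. By Eq. (A4) they satisfy
$$|\tilde R_n(\xi)|\le C(1+|\xi|)^{-4/3}\tag{A6}$$
for $\xi\in\mathcal C$ with $\operatorname{Re}(t_n+d_n\xi)\le\rho$. Along a subsequence they converge locally uniformly on the connected set $\mathcal C\cup\{|\xi|<1/2\}$. The limit $\tilde R$ is analytic, and $|\tilde R(0)|\ge1/2$. We may also assume that $t_n$ converges.

**Separation of the two cuts.** Put $t_+=t_n+d_n\xi$ and $t_-=\bar t_n+d_n\xi'$, with $(\xi,\xi')\in\mathcal C\times\mathcal C^*$. By Eqs. (A4) and (A5),
$$d_n|\Psi_+|\le\frac C{1+|\xi|},\qquad d_n|\Psi_-|\le\frac C{1+|\xi'|}.$$
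Along a further subsequence, $d_n(\Psi_++\Psi_-)$ converges locally uniformly to a holomorphic function of $(\xi,\xi')$.

When $\xi'=\bar\xi$, the branch points belong to an actual population, so $|L_nf|\le\sigma_n$. Integrating Eq. (A2) in $\tau$ shows that the limit has integral zero along every horizontal segment with $\xi'=\bar\xi$. It therefore vanishes whenever $\xi'=\bar\xi$. A holomorphic function with this property vanishes identically. Consequently
$$\limsup_n d_n|\Psi_+|\le C/|\xi'|$$
for every fixed $(\xi,\xi')$.

Fix $\xi$, and let $\xi'_n\to\infty$ in $\mathcal C^*$ so slowly that $d_n\xi'_n\to0$ and
$$d_n|\Psi_+|\le C/|\xi_n'|.\tag{A7}$$
Then $|\ell|/d_n\to\infty$, while $|\ell|\le C(d_n+y_n)|\xi_n'|$.

At distance $d_nu$ along $\Gamma_+$, with $u$ fixed, Eq. (A1) gives the two boundary values $v-\beta=\pm[(t-t_+)/\beta]^{1/2}(1+o(1))$. Thus
$$2\pi i\Delta_+=\pm\,\partial_v\varphi(\beta,b)\,[\beta(t-t_+)]^{-1/2}(1+o(1)).$$
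Equations (A3) and (A6) justify dominated convergence. If $e^{i\vartheta}\in\mathcal C$ is the limiting direction of $\Gamma_+$, we obtain
$$d_n\Psi_+=k_n\Big[\int_0^\infty u^{-1/2}\tilde R(\xi+ue^{i\vartheta})\,du+o(1)\Big],$$
where
$$|k_n|\asymp\Big(\frac{d_n+y_n}{|\ell|}\Big)^{1/6}\ge c\,|\xi_n'|^{-1/6}.$$
Comparison with Eq. (A7) shows that the integral vanishes for every $\xi\in\mathcal C$.

Apply the same half-order integral a second time. The double integral converges absolutely by Eq. (A6), and gives
$$\pi\int_0^\infty\tilde R(\xi+ue^{i\vartheta})\,du=0\qquad(\xi\in\mathcal C).$$
Differentiating in the direction $e^{i\vartheta}$ shows that $\tilde R=0$ on $\mathcal C$, and hence at $\xi=0$. This contradicts $|\tilde R(0)|\ge1/2$ and proves Lemma 6. ∎
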